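# The Square Law of Auditable Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much forgetting can an auditor certify from $n$ samples, and what does the certificate cost in utility? Xu and Strohmer measure unlearning by the mutual information $I(S;Z)$ between a release $S$ and a variable $Z$ to be forgotten, chiefly because this criterion can be audited. We determine the power of such audits. For every population and every release mechanism, the smallest leakage certifiable from $n$ samples is the expected plug-in leakage of $\Theta(n^2)$ samples, up to any fixed additive error, provided $Z$ takes at most a small multiple of $n^2$ values. One algorithm attains this bound by checking an untrusted dataset. No procedure improves on it, even with help from a provider who knows the population.

We then solve the trade-off between utility, leakage and sample size in three settings. For a fixed finite attribute and high-dimensional product data, the optimal certifiable release is a Wasserstein barycenter limited to $2\log n$ nats per record. For a continuous attribute, certified unlearning is exactly Shannon's rate–distortion problem. For an attribute that grows with the dimension, a single-letter formula interpolates between the rate–distortion curve and the population Pareto frontier.

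## 1 Introduction

Definitions of machine unlearning based on retraining are hard to verify [23]. Xu and Strohmer [25] replace them with a condition on model outputs. Given data $X$ and a variable $Z$ to be forgotten, they choose a release $S$ that trades a utility cost against the leakage $I(S;Z)$. Three ideas organize their theory: the leakage can be audited from samples, the trade-off generalizes rate–distortion theory, and at zero leakage the Wasserstein barycenter is optimal.

Their guarantees assume a bound on the true leakage. An auditor has only finitely many samples from the population, and has no reason to trust the provider's account of it. This leaves open which guarantees can actually be issued.

**Problem statement.**

> *An auditor holds $n$ independent records from an unknown population. What is the smallest leakage that can be certified for a given release, and which release has the best utility among those that can be certified?*

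The answer ties the three ideas together. An audit with $n$ samples imposes a rate constraint of $2\log n$ nats on the release, and this constraint changes the optimal solution.

### 1.1 Paper organization and contribution

- **The square law.** Let $J_m$ be the expected leakage when the population is replaced by the empirical law of $m$ records. The best certificate from $n$ records is $J_{\Theta(n^2)}$ (Theorem 4.1). This holds at each population and each mechanism, with constants that depend only on accuracy and confidence. We assume no smoothness, density or bound on the dimension.

- **An optimal audit.** The provider submits $n^2$ records, which need not be genuine. The auditor checks them with one sample mean and one U-statistic (Algorithm 1). The main new tool is a quadratic lower bound on conditional entropy that is valid for every channel (Lemma 3.2).

- **The certifiable analytic solution.** The barycenter map of [25] has zero leakage, but no finite audit can certify it below the trivial value $H(Z)$ (Corollary 4.1). For product data, the optimal certifiable release is a rate-limited barycenter (Theorem 4.3). For isotropic Gaussian groups in dimension $d$, certification costs an extra fraction $n^{-4/d}$ of the barycenter's variance.

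- **A coding theorem.** For continuous $Z$, the certifiable frontier is the rate–distortion function (Theorem 4.2). For memoryless pairs $(X^d,Z^d)$ and $n=e^{rd}$, the certifiable leakage per coordinate is
$$\max\Big\{I(S;Z),\ I(S;X,Z)-\big(2r-H(Z)\big)_+\Big\},$$
up to mixing with an unprotected release (Theorem 4.4).

**Organization.** Section 2 defines sound audits, and Section 3 develops the tools. Section 4 gives the main theorems, Section 5 the algorithm, and Section 6 two solved examples. Longer proofs are in the appendices.

### 1.2 Related work

**Auditing unlearning.** Recent audits give lower bounds on an unlearning parameter [21], or upper bounds on the probability that a diffusion model generates an erased concept [18]. We study upper bounds on the information available to every observer.

**Certified fair representations.** The closest work is by Gitiaux and Rangwala [8]. They bound the error of a plug-in parity certificate by a term of order $\sqrt{I_{\chi^2}(X;S)/n}$, and give a worst-case lower bound for deterministic encoders. FARE [14] certifies encoders with few outputs. Luo, Hoag and Thomas [17] certify tractable upper bounds on $I(S;Z)$. Variational bounds of this kind appear in [22] and, for unlearning, in [2]. These works do not identify the best possible certificate. The square law identifies it at every instance, and it squares the effective sample size of the plug-in method.

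**Limits of distribution-free inference.** McAllester and Stratos [19] use the birthday paradox to show that lower confidence bounds on entropy cannot exceed $2\log n+O(1)$. Our converse adapts that idea, in the resampling form used by Barber [4]. Lee and Barber [16] find an $n^2$ threshold on support size for regression. Goldfeld et al. [9] prove exponential upper and lower bounds for entropy estimation under Gaussian smoothing.

**Proofs about distributions.** An untrusted prover can help verify properties of a distribution, including its entropy, with a number of samples near the square root of the domain size [6, 13]. See [5] for recent work in this area. In our setting the domain may be infinite, and the cost is determined by the population and the channel. Our U-statistic generalizes the collision count of Goldreich and Ron [10].

**Information theory and transport.** We use soft covering [11, 12], an integral representation of the logarithm [20], and a change of measure in a converse [24]. Rate–distortion with a secrecy constraint goes back to Yamamoto [26], and transport with an information constraint appears in [7, 3]. In those works the rate constraint is imposed. Here it follows from the need to pass an audit.

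### 1.3 Tools and notation

All spaces are standard Borel, and logarithms are natural. A record is $W=(X,Z)\in\mathcal W=\mathcal X\times\mathcal Z$. When $\mathcal Z$ is finite we write $N=|\mathcal Z|$.

A *mechanism* is a Markov kernel $w\mapsto K_w$ into a space $\mathcal S$. A deterministic model $f$ corresponds to $K_w=\delta_{f(w)}$. For $W\sim Q$ and $S\sim K_W$, put
$$I_Q(K)=I(S;Z),\qquad \mathcal C_Q(K)=\mathbb E\,c(W,S),$$
where $c\ge0$ is a cost, and write $H_Q(Z\mid S)$ for the conditional entropy. A supervised loss is covered by taking its conditional mean given $W$.

The empirical law of $m$ independent draws from $P$ is $\hat P_m$. For a finite measure $\mu$ on $\mathcal W$, its mass is $|\mu|$, and
$$K^z\mu=\int_{\mathcal X\times\{z\}}K_w\,\mu(dw).$$
For a bounded function $\Gamma$ on $\mathcal W^2$ and signed measures $\mu,\mu'$, we write $\Gamma(\mu,\mu')=\iint\Gamma\,d\mu\,d\mu'$.

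Let $\Pi_\mu$ be a Poisson process of intensity $\mu$. For $f,h\ge0$ it satisfies the Laplace and Mecke formulas [15]:
$$\mathbb E e^{-\int f\,d\Pi_\mu}=e^{-\int(1-e^{-f})\,d\mu},\qquad \mathbb E\int h(w,\Pi_\mu)\,\Pi_\mu(dw)=\int\mathbb E\,h(w,\Pi_\mu+\delta_w)\,\mu(dw).$$

## 2 Auditing Principle, Definitions, & Justifications

We adopt the following **auditing principle**:

> *A certificate must hold for whichever population produced the auditor's samples, whatever the provider claims.*

**Definition 2.1 (Sound procedure).** A procedure is a measurable function of records $W_1,\dots,W_n$ and an independent random seed. It returns a mechanism $\hat K$ and a certificate $\hat L\in(-\infty,\infty]$. It is *$\beta$-sound* if, for every law $Q$ on $\mathcal W$ and independent records drawn from $Q$,
$$\mathbb P\big(I_Q(\hat K)>\hat L\big)\le\beta .$$

Soundness is required at every $Q$, while performance is measured at the actual population $P$. A procedure may train the mechanism on the audit data, and it may be designed with full knowledge of $P$.

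Interactive protocols are included. Fix the honest provider's strategy for $P$, and treat its private data and coins as part of the seed. A protocol that is sound against every provider then becomes a sound procedure. Rejection corresponds to $\hat L=\infty$.

**Definition 2.2 (Plug-in leakage).** $J_m(P,K)=\mathbb E\,I_{\hat P_m}(K)$.

**Remark 2.1 (Marginal data-point unlearning).** Let $T$ indicate whether a record comes from the retain or the unlearn source, with prior $q$. Let $t$ be the total variation distance between the two output laws. The marginal leakage of [25] with mixing ratio $\alpha$ lies between $\alpha^2t^2/2$ and $\alpha t\log2$. Likewise, $I(S;T)$ lies between $2q(1-q)t^2$ and $t\log 2$. The lower bounds are [25, Lemma 2.1], and the upper bounds follow from a maximal coupling. For fixed $\alpha$ and $q$, vanishing marginal leakage is therefore the same as vanishing leakage of the binary attribute $T$.

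## 3 Information Theoretic Auditing Framework

Since $I(S;Z)=H(Z)-H(Z\mid S)$ and cross-entropy bounds $H(Z)$ from above, the difficulty is to bound $H(Z\mid S)$ from below. This quantity is concave in the population, so its tangent planes bound it in the wrong direction. We pass to a smaller functional whose curvature can be controlled. Proofs for this section are in Appendix A.

### 3.1 Smoothing the conditional entropy

Fix $K$. Put $\Phi(\mu)=|\mu|\,H_{\mu/|\mu|}(Z\mid S)$, with $\Phi(0)=0$, and define
$$\bar G_m(P)=\mathbb E\,H_{\hat P_m}(Z\mid S),\qquad G_m(P)=\tfrac1m\,\mathbb E\,\Phi(\Pi_{mP}).$$
In the second definition $m$ may be any positive real number.

**Lemma 3.1 (Basic properties).**

(a) For any $\mathcal Z$ and finitely supported $\mu$,
$$0\le\Phi(\mu+\delta_w)-\Phi(\mu)\le1+\log(1+|\mu|).$$
Replacing one of the $m$ points of $\hat P_m$ changes $I_{\hat P_m}(K)$ by at most $c_m=2(1+\log m)/m$.

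(b) For finite $\mathcal Z$, both $\bar G_m(P)$ and $G_m(P)$ are at most $H_P(Z\mid S)$. Moreover, for integers $m\ge1$,
$$I_P(K)\le J_m(P,K)+\frac Nm,\qquad H_P(Z)-G_{2m}(P)\le J_m(P,K)+\frac{N+2\log m}m .$$

### 3.2 A quadratic lower bound

Let $\chi(a)=a\log a$ and
$$\psi(q;a,b)=\chi(q+a+b)-\chi(q+a)-\chi(q+b)+\chi(q).$$
The function $\psi$ is continuous and homogeneous of degree one on $[0,\infty)^3$. For three finite measures on $\mathcal S$, let $\Psi(\cdot\,;\cdot,\cdot)$ be the integral of $\psi$ applied to their densities. By homogeneity, the dominating measure does not matter.

Let $\mathcal Z$ be finite. For a reference law $P^\circ$ and records $w=(x,z)$, $w'=(x',z')$, define
$$g(w)=\mathbb E\big[\Phi(\Pi_{mP^\circ}+\delta_w)-\Phi(\Pi_{mP^\circ})\big],\tag{1}$$
$$\Gamma(w,w')=\mathbf 1\{z=z'\}\;m\int_0^1\theta\;\mathbb E\,\Psi\big(K^z\Pi_{\theta mP^\circ};K_w,K_{w'}\big)\,d\theta,\tag{2}$$
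and set
$$A(Q)=G_m(P^\circ)+\int g\,d(Q-P^\circ),\qquad \Delta(Q)=\Gamma(Q-P^\circ,Q-P^\circ).$$

**Lemma 3.2 (Quadratic lower bound).** For every $K$, $P^\circ$ and $m>0$:

(a) $H_Q(Z\mid S)\ge A(Q)-\Delta(Q)$ for every law $Q$.

(b) $0\le g\le1+\log(1+m)$. The form $\Gamma$ is positive semidefinite on signed measures, $0\le\Gamma\le m$ pointwise, and $\Gamma(P^\circ,P^\circ)\le1$.

(c) If $P^\circ=\hat P_M$, then $\mathbb E\,\Delta(P)\le m/M$ and $\mathbb E\,(G_m(P)-A(P))_+\le m/M$.

The square in the square law comes from part (b). The kernel has second moment at most $m$ under $P^\circ$, and $n$ records supply about $n^2$ pairs on which to average it.

### 3.3 Bounds in terms of the information density

Let $\mathcal S$ be finite, let $\nu$ be the law of $S$ under $P$, and put $\imath=\log\big(K_W(S)/\nu(S)\big)$. Then $\mathbb E\,\imath=I(S;X,Z)$. We write $P(Z\mid S)$ for the posterior probability of the true attribute.

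**Lemma 3.3 (Evaluating the smoothed entropy).** Let $\mathcal Z$ and $\mathcal S$ be finite.

(a) $G_m(P)\ge-\mathbb E\log\big(P(Z\mid S)+e^{\imath}/m\big)$.

(b) Draw $\hat P_m$, then $W\sim\hat P_m$ and $S\sim K_W$. Let $\hat\pi$ be the posterior probability of $Z$ given $S$, computed under $\hat P_m$. Then $\mathbb E[1/\hat\pi\mid W,S]\le1+me^{-\imath}$, and
$$\bar G_m(P)\le\mathbb E\min\big\{-\log P(Z\mid S),\ \log(1+me^{-\imath})\big\}+\log2 .$$

Part (a) is a soft-covering estimate as in [12]. We also need the known variational certificate [22, 17].

**Lemma 3.4 (Variational certificate).** Fix $P$ and $K$, with $\mathcal S$ finite and $n\ge2$. There is a $\beta$-sound procedure with $\hat K=K$ such that, under $P$ and with probability at least $1-\beta$,
$$\hat L\le I(S;X,Z)+\tfrac2n+\log(n|\mathcal S|)\sqrt{2\log(2/\beta)/n}.$$

## 4 Theoretical Guarantees

### 4.1 The square law

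**Theorem 4.1 (Square law).** For $\beta,\eta\in(0,\frac12)$ there are $\gamma>0$ and $n_0$, depending only on $\beta$ and $\eta$, with the following property. Let $n\ge n_0$ and $|\mathcal Z|\le\gamma^2n^2$, and let the audit records come from any population $P$.

(a) For every $\beta$-sound procedure and every integer $m\ge n^2/\beta$, with probability at least $1-2\beta$,
$$\hat L\ \ge\ J_m(P,\hat K)-\eta .$$

(b) For every mechanism $K$, Algorithm 1 with smoothing parameter $2\lfloor\gamma n^2\rfloor$ is $\beta$-sound whatever list the provider submits. If the list consists of $n^2$ independent draws from $P$, then with probability at least $1-2\beta$,
$$\hat L\ \le\ J_{\lfloor\gamma n^2\rfloor}(P,K)+\eta .$$

Thus, with a constant factor more audit records, one fixed algorithm matches every sound procedure to within $2\eta$ at every population. The converse holds for arbitrary attribute spaces, in the following form.

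**Proposition 4.1 (Converse).** Let $\delta_m=3(1+\log m)^{3/2}/\sqrt m$. For any $\mathcal Z$, any $\beta$-sound procedure, any $P$ and any integer $m\ge n^2$,
$$\mathbb P\big(\hat L<J_m(P,\hat K)-\delta_m\big)\le\beta+n^2/m .$$

*Proof.* Draw $V_1,\dots,V_m$ independently from $P$, and let $Q$ be their empirical law. Run the procedure on $V_{i_1},\dots,V_{i_n}$, where the indices are independent and uniform. Given $V$, these records are independent draws from $Q$. Hence $I_Q(\hat K)>\hat L$ has probability at most $\beta$.

The indices are distinct except with probability $\binom n2/m$. Conditioning on distinctness and using exchangeability, the procedure run on $V_1,\dots,V_n$ satisfies
$$\mathbb P\big(I_Q(\hat K)>\hat L\big)\le\beta+\tbinom n2/m .$$
Its input now has law $P^{\otimes n}$.

Form $Q'$ from $Q$ by replacing $V_1,\dots,V_n$ with fresh draws. Then $Q'$ is independent of $\hat K$, and $I_Q(\hat K)\ge I_{Q'}(\hat K)-nc_m$ by Lemma 3.1(a). McDiarmid's inequality, applied conditionally on $\hat K$, gives
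$$I_{Q'}(\hat K)\ge J_m(P,\hat K)-c_m\sqrt{m\log m}$$
except with probability $m^{-2}$. Finally, $nc_m+c_m\sqrt{m\log m}\le\delta_m$ and $\binom n2/m+m^{-2}\le n^2/m$. ∎

*Proof of Theorem 4.1.* Part (a) follows from Proposition 4.1 once $n_0$ is large.

For (b), take $\gamma\le2^{-15}\beta^2$ and $m=\lfloor\gamma n^2\rfloor$. Apply Proposition 5.1 below with smoothing parameter $2m$ and $M=n^2$, and then apply Lemma 3.1(b). With probability at least $1-2\beta$,
$$\hat L-J_m(P,K)\le\frac{260\sqrt{2\gamma}+\gamma^2}\beta+\frac{N+2\log m}m+O_\beta\Big(\frac{\log n}{\sqrt n}\Big).$$
For large $n$ we have $N/m\le2\gamma$. Choose $\gamma$ small and then $n_0$ large. ∎

### 4.2 Lossless releases and continuous attributes

The optimal solutions in [25, Theorem 4.3] are characterized by the property that $(S,Z)$ determines $X$. This property rules out every nontrivial certificate.

**Corollary 4.1 (Lossless releases cannot be certified).** Let $\mathcal Z$ be finite and let $X$ have no atoms. Suppose a $\beta$-sound procedure always returns a mechanism for which, under $P$, the variable $X$ is almost surely a function of $(S,Z)$. Then, for every $n$, we have $\hat L\ge H_P(Z)$ with probability at least $1-\beta$.

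Let $\mathsf R(D)=\inf\{I(S;X,Z):\mathcal C_P(K)\le D\}$ be Shannon's rate–distortion function for the source $P$.

**Theorem 4.2 (Continuous attributes).** Suppose $Z$ has no atoms under $P$. For every $n$ and every $\beta$-sound procedure, with probability at least $1-\beta$,
$$\hat L\ \ge\ I(S;X,Z)\ \ge\ \mathsf R\big(\mathcal C_P(\hat K)\big),$$
where the middle term is computed from $P$ and $\hat K$. If $\mathcal S$ is finite, every pair $(D,L)$ with $L>\mathsf R(D)$ can be certified with probability at least $1-\beta$ once $n$ is large.

So a continuous attribute can be certified as forgotten only to the extent that the whole record has been compressed. This is true even when $X$ is independent of $Z$. Both results are proved in Appendix B.1.

### 4.3 The certifiable analytic solution

For the remaining theorems, fix $\beta\in(0,1)$ and $r>0$, put $n=\lceil e^{rd}\rceil$, and let the dimension $d$ tend to infinity. The actual population has a product form. Soundness is still required for all laws on the record space.

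Let $Z$ take $N\ge2$ values, with probabilities $p(z)>0$. Given $Z=z$, let $X^d$ have independent coordinates with law $P_z$ on $\mathbb R^k$, where each $P_z$ has a finite second moment. The cost is $\frac1d\|X^d-S^d\|^2$. Define the *rate-limited barycenter cost*
$$\mathsf B(R)=\inf_\nu\sum_zp(z)\inf_{\pi}\int|x-s|^2\,d\pi,$$
where $\pi$ ranges over couplings of $P_z$ and $\nu$ with $D_{\rm KL}(\pi\,\|\,P_z\otimes\nu)\le R$. Equivalently, $\mathsf B(R)$ is the infimum of $\mathbb E|X-S|^2$ subject to $S\perp Z$ and $I(X;S\mid Z=z)\le R$ for every $z$. Without the rate constraint, this is the Wasserstein barycenter problem [1].

**Theorem 4.3 (Rate-limited barycenter).** There are $\beta$-sound procedures with
$$\mathcal C_P(\hat K)\le D+o_{\mathbb P}(1),\qquad \hat L\le o_{\mathbb P}(1)$$
if and only if $D\ge\mathsf B(2r)$.

Here the total leakage tends to zero, with no normalization by $d$. See Appendix B.3 for the proof.

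### 4.4 A coding theorem for certified unlearning

Now let each coordinate carry its own attribute. Let $\mathcal X,\mathcal Z,\mathcal S$ be finite and let a record $W^d=(X^d,Z^d)$ have law $P^{\otimes d}$. The release lies in $\mathcal S^d$, the cost is $\frac1d\sum_jc(W_j,S_j)$, and the leakage is $I(S^d;Z^d)$. Let $D_0=\mathbb E\min_sc(W,s)$ be the optimal cost without unlearning.

**Theorem 4.4 (Sample–cost–leakage region).** There are $\beta$-sound procedures with cost at most $D+o_{\mathbb P}(1)$ and $\hat L\le dL+o_{\mathbb P}(d)$ if and only if, for some $\alpha\in[0,1]$ and some mechanism on a single coordinate,
$$D\ge\alpha D_0+(1-\alpha)\,\mathbb E\,c(W,S),$$
$$L\ge\alpha H(Z)+(1-\alpha)\max\Big\{I(S;Z),\ I(S;X,Z)-\big(2r-H(Z)\big)_+\Big\}.$$

See Appendix B.4 for the proof. The parameter $\alpha$ is the fraction of records released without protection. On the other records there are three regimes.

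| Audit size | Certifiable leakage | Trade-off |
|---|---|---|
| $2r\le H(Z)$ | $I(S;X,Z)$ | Shannon's rate–distortion curve |
| Intermediate | $I(S;X,Z)+H(Z)-2r$ | Doubling $n$ removes two bits of total leakage, to first order |
| $2r\ge H(Z)+I(S;X\mid Z)$ | $I(S;Z)$ | The population frontier of [25] |

## 5 Algorithm Design

The provider's list serves as the reference law in Lemma 3.2. The auditor estimates the linear term $A(Q)$ and the penalty $\Delta(Q)$. A false list can weaken the certificate, but it cannot make the certificate unsound.

**Algorithm 1: Certifying leakage from an untrusted list**

*Input:* a mechanism $K$, a list of $M\ge n^2$ records, a level $\beta\in(0,1)$, and a smoothing parameter $0<m\le(\beta n/128)^2$, with $n\ge 2$.

1. Let $P^\circ$ be the empirical law of the list. Form $g$ and $\Gamma$ from (1) and (2), and put
$$\tilde p(z)=\frac{1+MP^\circ(Z=z)}{M+N}.$$
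2. Draw fresh audit records $W_1,\dots,W_n$, and compute
$$U=\frac1{n(n-1)}\sum_{i\ne j}\Gamma(\delta_{W_i}-P^\circ,\ \delta_{W_j}-P^\circ).$$
3. Set the margins
$$u=\frac{128\sqrt m}{\beta n},\qquad v=\big(1+2\log(M+N)\big)\sqrt{\frac{\log(4/\beta)}{2n}}.$$
4. Return $K$ and
$$\hat L=\frac1n\sum_{i=1}^n\big[-\log\tilde p(Z_i)-g(W_i)\big]+\int g\,dP^\circ-G_m(P^\circ)+2U+u+v .$$

**Proposition 5.1 (Guarantee for Algorithm 1).** The algorithm is $\beta$-sound for every $K$ and every list. If the list and the audit records are independent draws from $P$, then with probability at least $1-2\beta$,
$$\hat L\le H_P(Z)-G_m(P)+\frac{260\sqrt m}{\beta n}+\frac N{\beta M}+2v .$$

See Appendix C for the proof. The resource counted here is trusted data, and we make no claim about running time. The auditor needs the laws $K_w$. For a deterministic model, these are just its outputs.

## 6 Examples

### 6.1 Gaussian groups

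In Theorem 4.3, let $P_z=\mathcal N(\mu_z,\sigma_z^2)$ with $\sigma_z>0$. Put $\bar\mu=\mathbb E\mu_Z$ and $\bar\sigma=\mathbb E\sigma_Z$. Then
$$\mathsf B(2r)=\underbrace{\operatorname{Var}\mu_Z+\operatorname{Var}\sigma_Z}_{\text{cost of unlearning}}+\underbrace{\bar\sigma^2e^{-4r}}_{\text{cost of certification}},\qquad e^{-4r}=\lim_d n^{-4/d}.$$

To prove this, put $\rho^2=1-e^{-4r}$ and let a feasible $S$ have standard deviation $s$. By the Gaussian distortion–rate bound, its correlation with $X$ in each group is at most $\rho$. Hence
$$\mathbb E(X-S)^2\ge\operatorname{Var}\mu_Z+\mathbb E\sigma_Z^2+s^2-2\rho s\bar\sigma\ge\operatorname{Var}\mu_Z+\mathbb E\sigma_Z^2-\rho^2\bar\sigma^2 .$$
Equality holds for
$$S=\bar\mu+\rho^2(\bar X-\bar\mu)+\rho\sqrt{1-\rho^2}\;\bar\sigma\,\varepsilon ,$$
where $\bar X=\bar\mu+\bar\sigma(X-\mu_Z)/\sigma_Z$ is the barycenter map and $\varepsilon$ is an independent standard Gaussian. This release is independent of $Z$ and has rate $2r$ in every group. It is the barycenter map followed by shrinkage and noise.

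At the size of the CelebA benchmark in [25], with $d=512$ and $n=202{,}599$, one has $n^{-4/d}\approx0.91$. This figure only indicates scale, since the formula is asymptotic and real embeddings are not isotropic Gaussians.

### 6.2 Independent bits

In Theorem 4.4, let $X$ and $Z$ be independent fair bits, with Hamming cost between $X$ and $S$. There is nothing to unlearn, since $S=X$ has zero cost and zero leakage. Certifying zero leakage per coordinate nevertheless requires $I(S;X)\le(2r-\log2)_+$. With $2^{d/2}$ audit records the optimal cost is still $1/2$. It first reaches zero at $n=2^d$.

## Conclusion

The leakage that $n$ trusted samples can certify is the plug-in leakage of order $n^2$ samples. This determines the optimal audit at each instance, and it gives the rate–distortion interpretation of unlearning an operational meaning.

**Open problems.**

1. **Small leakage.** Theorem 4.1 fixes the additive accuracy $\eta$. What is the optimal dependence on $\eta$ at each instance?
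2. **Computation.** When can Algorithm 1 be implemented efficiently for a randomized model that can only be sampled?
3. **Structured populations.** Which assumptions on the population allow rates above $2\log n$, and by how much?

## References

1. M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
2. A. Almudévar and A. Ortega. Representation unlearning: forgetting through information compression. arXiv:2601.21564.
3. Y. Bai, X. Wu and A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inf. Theory*, 2023.
4. R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.
5. C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan and Q. Yang. Verification of statistical properties: redefining the possible. arXiv:2611.26951.
6. A. Chiesa and T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.
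7. M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
8. X. Gitiaux and H. Rangwala. Learning smooth and fair representations. *AISTATS*, 2021.
9. Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
10. O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.
11. T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
12. M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
13. T. Herman and G. N. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*, 2022.
14. N. Jovanović, M. Balunović, D. I. Dimitrov and M. Vechev. FARE: provably fair representation learning with practical certificates. *ICML*, 2023.
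15. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
16. Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.
17. Y. Luo, A. Hoag and P. S. Thomas. Learning fair representations with high-confidence guarantees. arXiv:2310.15358.
18. Mansi, L. Marzari and F. Leofante. Certifying concept unlearning in text-to-image diffusion models. arXiv:2609.12163.
19. D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
20. N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 2020.
21. S. Sarmasarkar, A. Koloskova and S. Koyejo. Auditing of unlearning algorithms. arXiv:2607.05898.
22. J. Song, P. Kalluri, A. Grover, S. Zhao and S. Ermon. Learning controllable fair representations. *AISTATS*, 2019.
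23. A. Thudi, H. Jia, I. Shumailov and N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. *USENIX Security*, 2022.
24. H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory*, 2020.
25. S. Xu and T. Strohmer. Machine unlearning via information theoretic regularization. arXiv:2502.05684.
26. H. Yamamoto. A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers. *IEEE Trans. Inf. Theory*, 1983.

## A Appendix: Supplementary material for Section 3

### A.1 Proof of Lemma 3.1

(a) Draw a record from the normalization of $\mu+\delta_w$, and let $T$ indicate that the added atom was chosen. Then $(|\mu|+1)H(Z\mid S,T)=\Phi(\mu)$, and
$$0\le H(Z\mid S)-H(Z\mid S,T)\le H(T)\le\frac{1+\log(1+|\mu|)}{1+|\mu|}.$$
This proves the first claim. Apply it with $|\mu|=m-1$, once for $K$ and once for a constant mechanism. Replacing a point changes each of $H(Z\mid S)$ and $H(Z)$ by at most $c_m/2$.

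(b) Conditioning reduces entropy, so $\mathbb E\,H_Q(Z\mid S)\le H_{\mathbb EQ}(Z\mid S)$ for a random law $Q$. Thus $\bar G_m\le H_P(Z\mid S)$. Also, $\bar G_m$ is nondecreasing in $m$, because $\hat P_{m+1}$ is the average of its leave-one-out laws. If $T_m$ is Poisson with mean $m$, then
$$G_m=\mathbb E[T_m\bar G_{T_m}]/m=\mathbb E\,\bar G_{T_m+1}\le H_P(Z\mid S).$$
Chebyshev's inequality gives $\mathbb P(T_{2m}<m)\le2/m$. Since $\bar G_m\le\log m$, it follows that $G_{2m}\ge\bar G_m-(2\log m)/m$.

Let $p$ and $\hat p$ be the laws of $Z$ under $P$ and $\hat P_m$. Then
$$H(p)-\mathbb EH(\hat p)=\mathbb E\,D_{\rm KL}(\hat p\|p)\le\mathbb E\sum_{z:\,p(z)>0}\frac{(\hat p(z)-p(z))^2}{p(z)}\le\frac Nm .$$
Both remaining inequalities follow from $J_m=\mathbb EH(\hat p)-\bar G_m$. ∎

### A.2 Proof of Lemma 3.2

Assume in Steps 1–4 that $\mathcal S$ is finite.

*Step 1: Integral representations.* For $a\ge0$,
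$$\chi(a)=\int_0^\infty\big[e^{-ta}-1+a(1-e^{-t})\big]\frac{dt}{t^2}.$$
Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/a$. Consequently,
$$\psi(q;a,b)=\int_0^\infty e^{-tq}(1-e^{-ta})(1-e^{-tb})\frac{dt}{t^2}.\tag{3}$$

Let $\Lambda$ be the product of counting measure on $\mathcal S$ and $dt/t^2$ on $(0,\infty)$. For $y\in[0,\infty)^{\mathcal Z}$, put
$$F(y)=\sum_z(1-e^{-y_z})-\big(1-e^{-\sum_zy_z}\big)\ge0 .$$
With $q_z(s)=K^z\mu(s)$, the formula for $\chi$ gives
$$\Phi(\mu)=\sum_s\Big[\chi\Big(\sum_zq_z(s)\Big)-\sum_z\chi(q_z(s))\Big]=\int F\big(tq(s)\big)\,d\Lambda .\tag{4}$$

Define the following functions of $(s,t)$:
$$\xi(w)=1-e^{-tK_w(s)},\qquad \xi_z=\xi\,\mathbf 1_{\mathcal X\times\{z\}},\qquad y_z=m\!\int\!\xi_z\,dQ,\qquad y^\circ_z=m\!\int\!\xi_z\,dP^\circ .$$
Also let $\kappa(a)=\int_0^1\theta e^{-\theta a}d\theta\le\frac12$.

For $\mu=\Pi_{mQ}$, the Laplace formula gives $\mathbb Ee^{-tq_z(s)}=e^{-y_z}$ and $\mathbb Ee^{-t\sum_zq_z(s)}=e^{-\sum_zy_z}$. Adding an atom $w=(x,z)$ multiplies both exponentials by $1-\xi(w)$. From (3), (4) and Tonelli's theorem,
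$$G_m(Q)=\frac1m\int F(y)\,d\Lambda,\qquad g(w)=\sum_z\int\partial_zF(y^\circ)\,\xi_z(w)\,d\Lambda,$$
$$\Gamma(w,w')=m\sum_z\int\kappa(y_z^\circ)\,\xi_z(w)\,\xi_z(w')\,d\Lambda .\tag{5}$$

*Step 2: Proof of (b).* The bound on $g$ follows from Lemma 3.1(a) and Jensen's inequality. By (5), $\Gamma$ is nonnegative and positive semidefinite. Since $\psi(0;a,a)=2a\log2$, (3) gives
$$\int\xi(w)^2\,d\Lambda=2\log2\qquad\text{for every }w.\tag{6}$$
Cauchy–Schwarz and $\kappa\le\frac12$ now give $\Gamma\le m\log2$.

The function $a^2\kappa(a)=\int_0^abe^{-b}db$ is increasing, and $\int_0^\infty\kappa=1$. Put $a_{s,z}=mK^zP^\circ(s)$, so that $y_z^\circ\le ta_{s,z}$. Then
$$\Gamma(P^\circ,P^\circ)=\frac1m\sum_z\int\kappa(y_z^\circ)(y_z^\circ)^2d\Lambda\le\frac1m\sum_{s,z}\int_0^\infty a_{s,z}^2\,\kappa(ta_{s,z})\,dt=\frac1m\sum_{s,z}a_{s,z}=1 .$$

Since $g$ and $\Gamma$ are bounded, Fubini's theorem yields
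$$A(Q)=\frac1m\int\big[F(y^\circ)+\nabla F(y^\circ)\cdot(y-y^\circ)\big]d\Lambda,\qquad \Delta(Q)=\frac1m\sum_z\int\kappa(y^\circ_z)(y_z-y^\circ_z)^2d\Lambda .$$

*Step 3: Proof of (a).* For $a,b\ge0$, Taylor's formula gives
$$e^{-b}-e^{-a}+e^{-a}(b-a)=(b-a)^2\int_0^1\theta e^{-\theta a-(1-\theta)b}\,d\theta\le\kappa(a)(b-a)^2 .$$
The function $e^{-\sum_zy_z}$ is convex, so it lies above its tangent. Therefore
$$F(y)\ge F(y^\circ)+\nabla F(y^\circ)\cdot(y-y^\circ)-\sum_z\kappa(y^\circ_z)(y_z-y^\circ_z)^2 .$$
Integrating gives $G_m(Q)\ge A(Q)-\Delta(Q)$. Lemma 3.1(b) completes this part.

*Step 4: Proof of (c).* Take $Q=P$. Each $1-e^{-y_z}$ is concave, and $e^{-a}$ has second derivative at most one on $[0,\infty)$. Hence
$$G_m(P)-A(P)\le\frac1{2m}\int\Big(\sum_z(y_z-y^\circ_z)\Big)^2d\Lambda,\qquad \Delta(P)\le\frac1{2m}\int\sum_z(y_z-y^\circ_z)^2\,d\Lambda .$$
When $P^\circ=\hat P_M$, the vector $y^\circ$ is a sample mean with expectation $y$. Each integrand therefore has expectation at most $(m^2/M)\,\mathbb E\,\xi(W)^2$. By (6), each right-hand side has expectation at most $(m/M)\log2$.

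*Step 5: General $\mathcal S$.* Take increasing finite partitions that generate the Borel sets of $\mathcal S$, and apply Steps 1–4 to the quantized mechanisms.

Given finitely many finite measures on $\mathcal S$, their quantized densities with respect to their sum are bounded martingales, and they converge to the full densities. Thus the quantized versions of $H_Q(Z\mid S)$, $\Phi$ and $\Psi$ converge to the original ones. They satisfy $0\le\Phi(\mu)\le|\mu|\log N$ and, by (3) and (6), $0\le\Psi(\cdot\,;K_w,K_{w'})\le2\log2$. By dominated convergence, $G_m$, $g$ and $\Gamma$ converge pointwise and boundedly. All the assertions pass to the limit. ∎

### A.3 Proof of Lemma 3.3

(a) Use the first expression in (4) with $\mu=\Pi_{mP}$. Jensen's inequality gives
$$\sum_s\mathbb E\,\chi\Big(\sum_zq_z(s)\Big)\ge m\,\mathbb E\log\big(m\nu(S)\big).$$
The Mecke formula followed by Jensen's inequality gives
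$$\sum_{s,z}\mathbb E\,\chi(q_z(s))\le m\,\mathbb E\log\big(K_W(S)+m\nu(S)P(Z\mid S)\big).$$
Subtract and divide by $m$.

(b) Let $V_1,\dots,V_m$ be the points of $\hat P_m$. By symmetry we may take $W=V_1$. Then $(W,S)$ has its population law and is independent of $V_2,\dots,V_m$. The first claim follows from
$$1/\hat\pi\le1+\sum_{i\ge2}K_{V_i}(S)/K_W(S).$$
Summing over $z$ conditionally on $\hat P_m$ and $S$ shows that $\mathbb E[P(Z\mid S)/\hat\pi]\le1$. So
$$\pi^*=\max\{P(Z\mid S),\ (1+me^{-\imath})^{-1}\}$$
satisfies $\mathbb E[\pi^*/\hat\pi]\le2$. By Jensen's inequality, $\bar G_m=-\mathbb E\log\hat\pi\le-\mathbb E\log\pi^*+\log2$. ∎

### A.4 Proof of Lemma 3.4

Let $\nu_n=(1-\frac1n)\nu+\frac1n\,\mathrm{Unif}(\mathcal S)$ and $h(w)=D_{\rm KL}(K_w\|\nu_n)$. Then $0\le h\le\log(n|\mathcal S|)$. Every $Q$ satisfies $I_Q(K)\le I_Q(S;W)\le\int h\,dQ$. Under $P$ we have $\int h\,dP\le I(S;W)+2/n$. Return
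$$\hat L=\frac1n\sum_ih(W_i)+\log(n|\mathcal S|)\sqrt{\frac{\log(2/\beta)}{2n}},$$
and apply Hoeffding's two-sided inequality. ∎

## B Appendix: Supplementary material for Section 4

### B.1 Proofs of Corollary 4.1 and Theorem 4.2

Let $m\to\infty$ in Proposition 4.1. By Fatou's lemma,
$$\mathbb P\Big(\hat L<\liminf_mJ_m(P,\hat K)\Big)\le\beta .\tag{7}$$

For the corollary, fix a mechanism with $X=h(S,Z)$ almost surely. Draw $m$ records $(X_i,Z_i)$ from $P$, and generate $S$ from one of them. Every other $X_i$ is independent of $S$ and has no atoms, so it almost surely avoids the finite set $\{h(S,z):z\in\mathcal Z\}$. Thus $S$ identifies the record that produced it. Hence $\bar G_m=0$ and $J_m\to H_P(Z)$. Apply (7).

For the theorem, the $Z_i$ are almost surely distinct, so $I(S;Z)=I(S;W)$ under $\hat P_m$. Let $[S]$ be a finite quantization of $S$, with kernel $[K]$. By data processing and the law of large numbers,
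$$J_m\ge\mathbb E\Big[H\Big(\frac1m\sum_i[K]_{W_i}\Big)-\frac1m\sum_iH([K]_{W_i})\Big]\longrightarrow I([S];W).$$
The supremum of the limit over quantizations is $I(S;W)$. Now (7) gives the lower bound, and Lemma 3.4 gives attainability. ∎

### B.2 Two reductions

Let $n=\lceil e^{rd}\rceil$, and suppose the attribute of a whole record takes $N=e^{O(d)}$ values.

**(R1)** Run Algorithm 1 at level $1/d$, with $m=n^2/d^4$ and an honest list of length $M=Nn^2$. By Proposition 5.1, for any sequence of mechanisms the certificate is at most the entropy of the attribute minus $G_m$, plus $o_{\mathbb P}(1)$. The procedure is $\beta$-sound for large $d$.

**(R2)** Suppose $\beta$-sound procedures have cost at most $D+o_{\mathbb P}(1)$ and $\hat L\le\ell_d+o_{\mathbb P}(a_d)$, where $a_d\ge1$. Let $m\ge dn^2$. The conclusion $\hat L\ge J_m-\delta_m$ of Proposition 4.1 has probability at least $1-\beta-1/d$, so it is compatible with any event whose probability tends to one. Hence there is a nonrandom sequence of mechanisms with cost at most $D+o(1)$ and $J_m\le\ell_d+o(a_d)$.

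### B.3 Proof of Theorem 4.3

Mixing two mechanisms preserves the constraint $S\perp Z$, and mutual information is convex in the mechanism. So $\mathsf B$ is convex. It is also finite, and hence continuous on $(0,\infty)$.

*Achievability.* Fix $0<R<R'<2r$ and a mechanism that is nearly optimal for $\mathsf B(R)$. Quantize its output to finitely many points. This preserves independence, does not increase any rate, and changes the cost arbitrarily little. Apply the resulting mechanism to each coordinate.

Then $S^d\perp Z$. Given $Z=z$, the information density $\imath$ is a sum of $d$ independent, identically distributed terms. Each is bounded above and has mean at most $R$. Hence there is $\theta\in(0,1]$ with $\mathbb E[e^{\theta\imath}\mid Z=z]\le e^{\theta dR'}$ for all $z$.

Take $m=n^2/d^4$. By Lemma 3.3(a) and the inequality $\log(1+a)\le a^\theta/\theta$,
$$H(Z)-G_m\le\mathbb E\log\Big(1+\frac{e^{\imath}}{m\,p(Z)}\Big)\le\frac1\theta\Big(\frac{e^{dR'}}{m\min_zp(z)}\Big)^\theta\longrightarrow0 .$$
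Apply (R1). A diagonal sequence with $R\uparrow2r$ attains $\mathsf B(2r)$.

*Converse.* Put $m=dn^2$. By (R2), there are mechanisms with cost at most $D+o(1)$ and $J_m\to0$. Quantization does not increase $J_m$, so we may assume that each has finitely many outputs. Write $S$ for the whole release and $\nu$ for its law. Lemma 3.1(b) gives $I(S;Z)\to0$.

*Step 1: The information density is rarely large.* Let $\mathcal B=\{\imath>\log(dm)\}$, and use the construction in Lemma 3.3(b). Since $1-\hat\pi\le1/\hat\pi-1$, we have $\mathbb E[\mathbf 1_{\mathcal B}(1-\hat\pi)]\le1/d$. Let $\hat p$ be the law of $Z$ under $\hat P_m$. Pinsker's and Jensen's inequalities give
$$\mathbb E|\hat\pi-p(Z)|\le\sqrt{J_m/2}+\mathbb E\,\mathrm{TV}(\hat p,p)\longrightarrow0 .$$
Therefore $(1-\max_zp(z))\,\mathbb P(\mathcal B)\to0$, and so $\mathbb P(\mathcal B)\to0$.

*Step 2: Erase to obtain exact independence.* Put
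$$\lambda_z(s)=\mathbb P(S=s,\ \mathcal B^c\mid Z=z),\qquad \lambda(s)=\min_z\lambda_z(s).$$
Keep $S$ with probability $\mathbf 1_{\mathcal B^c}\lambda(S)/\lambda_Z(S)$. Otherwise output a new symbol $*$. Call the result $S'$. In every group $S'$ equals $s$ with probability $\lambda(s)$, so $S'\perp Z$. The probability of erasure is at most
$$\sum_z\big[\mathrm{TV}(P_{S\mid Z=z},\nu)+\mathbb P(\mathcal B\mid Z=z)\big]\longrightarrow0 .$$
For almost every record, the conditional law of $S'$ has density at most $2dm$ with respect to $(\nu+\delta_*)/2$. Hence $I(X^d;S'\mid Z=z)\le\log(2dm)$.

Replace $*$ by the zero vector. The variables $\|X^d\|^2/d$ are uniformly integrable, so the cost is still at most $D+o(1)$.

*Step 3: Pass to one coordinate.* Let $T$ be uniform on $\{1,\dots,d\}$ and independent of everything else. Then $S'_T\perp Z$, and $X_T$ has conditional law $P_z$. Since the coordinates of $X^d$ are independent and identically distributed given $Z$,
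$$I(X_T;S'_T\mid Z=z)\le\frac1d\sum_jI(X_j;S'_j\mid Z=z)\le\frac1dI(X^d;S'\mid Z=z)\le2r+o(1).$$
Thus $D+o(1)\ge\mathsf B(2r+o(1))$. Continuity of $\mathsf B$ finishes the proof. ∎

### B.4 Proof of Theorem 4.4

*Achievability.* Fix a mechanism $K$ on one coordinate, and first take $\alpha=0$.

Suppose $2r\le H(Z)$. Lemma 3.4, applied to $K^{\otimes d}$ at level $1/d$, certifies $dI(S;W)+o_{\mathbb P}(d)$.

Suppose $2r>H(Z)$, and take $m=n^2/d^4$. Lemma 3.3(a) and the law of large numbers in $L^1$ give
$$G_m/d\ge\min\{H(Z\mid S),\ 2r-I(S;W)\}-o(1).$$
So (R1) certifies the rate $\max\{I(S;Z),\ I(S;W)+H(Z)-2r\}$.

For general $\alpha$, toss one coin per record. With probability $\alpha$ output a minimizer of the cost, and otherwise use $K^{\otimes d}$. By convexity, the leakage under any $Q$ is at most
$$\alpha H_Q(Z^d)+(1-\alpha)I_Q(K^{\otimes d}).$$
Certify the second term as above. Certify the first by applying Lemma 3.4 at level $1/d$ to the mechanism that outputs $Z^d$. The combined procedure is $(2/d)$-sound and has the required cost and certificate.

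*Converse.* Put $m=\lceil d\max\{n^2,e^{dH(Z)}\}\rceil$ and $\rho=\max\{2r,H(Z)\}$, so that $\log m=d\rho+o(d)$. By (R2), there are mechanisms with cost at most $D+o(1)$ and $J_m\le dL+o(d)$.

*Step 1: Reduce to conditional entropy.* Let $\hat p$ be the empirical law of the $m$ attributes. Conditioning on one of them and applying Jensen's inequality,
$$\mathbb EH(\hat p)\ge-\mathbb E\log\big(P(Z^d)+1/m\big)=dH(Z)-o(d).$$
The last step uses $m\ge e^{dH(Z)}$ and the law of large numbers. Hence
$$L\ge H(Z)-\bar G_m/d-o(1).\tag{8}$$

Let $\mathcal A=\{\imath\le\log m\}$ and $\alpha_d=\mathbb P(\mathcal A^c)$. Since $\log(1+me^{-\imath})\le\log2+\mathbf 1_{\mathcal A}(\log m-\imath)$, Lemma 3.3(b) gives
$$\bar G_m\le\min\Big\{\mathbb E\big[-\mathbf 1_{\mathcal A}\log P(Z^d\mid S^d)\big],\ \mathbb E\big[\mathbf 1_{\mathcal A}(\log m-\imath)\big]\Big\}+\log4 .\tag{9}$$

*Step 2: Change measure.* Let $\tilde P$ be the law of $(W^d,S^d)$ given $\mathcal A$, chosen arbitrarily if $\mathcal A$ is null. Let $\bar P_d$ be the average of its $d$ coordinate marginals.

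For $Y=Z$ or $Y=W$, we have $P(y^d\mid s^d)\ge\mathbb P(\mathcal A\mid s^d)\,\tilde P(y^d\mid s^d)$. Using $-a\log a\le1$, and then subadditivity and concavity of conditional entropy,
$$\mathbb E\big[-\mathbf 1_{\mathcal A}\log P(Y^d\mid S^d)\big]\le(1-\alpha_d)H_{\tilde P}(Y^d\mid S^d)+1\le(1-\alpha_d)\,d\,H_{\bar P_d}(Y\mid S)+1 .$$
Moreover, $-\imath=\log P(W^d)-\log P(W^d\mid S^d)$. The law of large numbers in $L^1$ gives
$$\mathbb E[\mathbf 1_{\mathcal A}\log P(W^d)]=-(1-\alpha_d)\,dH(W)+o(d).$$
Substituting in (9),
$$\bar G_m/d\le(1-\alpha_d)\min\big\{H_{\bar P_d}(Z\mid S),\ \rho-H(W)+H_{\bar P_d}(W\mid S)\big\}+o(1).\tag{10}$$

*Step 3: Take limits.* Pass to a subsequence along which $\alpha_d\to\alpha$ and $\bar P_d\to\bar P$. On $\mathcal A^c$ the cost is at least $\frac1d\sum_j\min_sc(W_j,s)$, which converges to $D_0$ in $L^1$. Therefore
$$D\ge\alpha D_0+(1-\alpha)\,\mathbb E_{\bar P}\,c(W,S).$$

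If $\alpha=1$, then (8) and (10) give $L\ge H(Z)$, as required.

Suppose $\alpha<1$. The empirical law of the coordinates of $W^d$ converges to $P$ in probability, and it still does so after conditioning on $\mathcal A$. So $\bar P$ has $W$-marginal $P$ and defines a mechanism on one coordinate. For this mechanism, (8) and (10) give
$$L\ge\alpha H(Z)+(1-\alpha)\max\{I(S;Z),\ I(S;W)+H(Z)-\rho\}.$$
Since $\rho-H(Z)=(2r-H(Z))_+$, this is the stated bound. ∎

## C Appendix: Supplementary material for Section 5

**Proof of Proposition 5.1.** Fix the list and the population $Q$. Write $\Delta=\Delta(Q)$ and $\tau=\sqrt m/n$. Then $u=128\tau/\beta\le1$ and $\mathbb EU=\Delta$.

*Step 1: The quadratic term.* Let $\|\Gamma\|$ be the norm in $L^2(Q\otimes Q)$. By Lemma 3.2(b) and the triangle inequality for the form $\Gamma$,
$$\|\Gamma\|^2\le m\,\Gamma(Q,Q)\le m(1+\sqrt\Delta)^2 .$$
Let $h(w)=\Gamma(\delta_w,Q-P^\circ)$. Applying Cauchy–Schwarz first to the form $\Gamma$ and then in $L^2(Q\otimes Q)$,
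$$\int h^2dQ=\Gamma(hQ,\,Q-P^\circ)\le\sqrt{\Delta\;\Gamma(hQ,hQ)}\le\Big(\Delta\,\|\Gamma\|\int h^2dQ\Big)^{1/2}.$$
Thus $\int h^2dQ\le\Delta\|\Gamma\|$.

The kernel of $U$ differs from $\Gamma$ by functions of a single argument. Its degenerate part is therefore an orthogonal projection of $\Gamma$ in $L^2(Q\otimes Q)$. Its linear part is $h$, up to a constant. Put $\sigma=\|\Gamma\|/n\le\tau(1+\sqrt\Delta)$. The Hoeffding decomposition gives
$$\operatorname{Var}U\le\frac4n\int h^2dQ+\frac2{n(n-1)}\|\Gamma\|^2\le4\sigma(\Delta+\sigma).$$
The ratio $\omega=\sigma/(\Delta+u)$ satisfies $\omega\le\tau/u+\tau/(2\sqrt u)\le\beta/64$. By Chebyshev's inequality,
$$\mathbb P\Big(|U-\Delta|>\frac{\Delta+u}2\Big)\le16\,\omega(1+\omega)\le\frac\beta2 .$$
Outside this event,
$$\Delta\le2U+u\le3\Delta+2u .$$

*Step 2: The linear term.* By Lemma 3.2(b), the function $-\log\tilde p(z)-g(w)$ takes values in an interval of length at most $1+2\log(M+N)$. By Hoeffding's inequality, its sample mean is within $v$ of its expectation except with probability $\beta/2$. Put
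$$L^*(Q)=\mathbb E_Q[-\log\tilde p(Z)]-A(Q).$$
Combining this with Step 1, with probability at least $1-\beta$,
$$L^*(Q)+\Delta\ \le\ \hat L\ \le\ L^*(Q)+3\Delta+2u+2v .\tag{11}$$

*Step 3: Soundness.* Cross-entropy is at least entropy. By Lemma 3.2(a), the left side of (11) is therefore at least $H_Q(Z)-H_Q(Z\mid S)=I_Q(K)$. No assumption on the list was used.

*Step 4: An honest list.* Let $Q=P$ and $P^\circ=\hat P_M$, and let $p$ be the law of $Z$. The right side of (11) is at most $H_P(Z)-G_m(P)+2u+2v+\zeta$, where
$$\zeta=D_{\rm KL}(p\|\tilde p)+\big(G_m(P)-A(P)\big)_++3\Delta(P)\ge0 .$$
A binomial variable $B$ with parameters $M$ and $a>0$ satisfies $\mathbb E[1/(1+B)]\le1/((M+1)a)$. By Jensen's inequality,
$$\mathbb E\,D_{\rm KL}(p\|\tilde p)\le\log\mathbb E\sum_z\frac{p(z)^2}{\tilde p(z)}\le\log\frac{M+N}{M+1}\le\frac NM .$$
Lemma 3.2(c) and $M\ge n^2$ now give $\mathbb E\zeta\le(N+4m)/M\le N/M+4\tau$. By Markov's inequality, $\zeta\le N/(\beta M)+4\tau/\beta$ with probability at least $1-\beta$. Since $2u=256\tau/\beta$, the stated bound follows. ∎
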